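# Zero-Loss Limits of Value Matching via Boundary Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Value Matching (VM) learns the committor $q$ of a diffusion by penalizing a Hamilton–Jacobi–Bellman residual along short trajectories. Its first-order optimality guarantee treats all sampling drifts and noise levels alike. We determine what a small VM loss implies, and find that the answer depends sharply on the sampler. We consider the continuous-time population loss, with nondegenerate noise, a bounded smooth transition region of dimension $d\ge2$, a fixed rescaling parameter $\xi$, and initial densities bounded above and below. Candidates are smooth, take values in $[0,1]$ and satisfy the boundary conditions exactly. For samplers that add a multiple of the learned control to a fixed drift, we characterize all limits of candidates whose loss tends to zero.

For a fixed sampler, the limits are all $[0,1]$-valued solutions of the backward Kolmogorov equation that lie above $q$. For the on-policy sampler, they are all those below $q$. For the single-target current-preserving sampler of overdamped Langevin dynamics at noise level $1/(1-\xi)<\kappa<1/\xi$, every such solution occurs, including $1-q$. Exactly one feedback gain leaves $q$ as the only limit. At the physical noise level it applies half of the learned control, and the loss then bounds the squared error. For every other gain, the least loss of a $\Lambda$-Lipschitz candidate with a fixed small error is of order $1/\log\Lambda$.

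## 1 Introduction

The committor of a rare transition is usually learned without a reference solution, so the training loss is often the main evidence of accuracy. We ask how much such evidence proves for the Value Matching loss of Du et al. (2026).

**Setup and dynamics.** Let $\Omega$ be a bounded connected smooth domain in $\mathbb R^d$ or in a flat torus, with $d\ge2$. It is the region between a reactant set $A$ and a product set $B$, and $\partial\Omega$ is the disjoint union of the nonempty closed sets $\partial A$ and $\partial B$. The reference dynamics and its generator are
$$
\mathrm dX_t=b(X_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t,\qquad L=\Delta+b\cdot\nabla .
$$
The drift $b$ is smooth on $\overline\Omega$ and need not be a gradient. Any constant invertible volatility reduces to this case by a linear change of coordinates.

**Committor function.** Let $\tau$ be the exit time from $\Omega$. The committor $q(x)=\mathbb P_x(X_\tau\in\partial B)$ solves $Lq=0$, with $q=0$ on $\partial A$ and $q=1$ on $\partial B$. We call any solution of $Lh=0$ in $\Omega$ *harmonic*, whatever its boundary values.

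**Challenges and prior work.** Du et al. (2026, Section 4.2) give a first-order optimality theorem: under regularity assumptions, an exact critical point of the VM loss is the true value function, for any sampling drift and noise level. They use this freedom to sample with a family of dynamics that preserve the reactive current, and they leave off-policy convergence open.

Training produces approximate minimizers, so the natural strengthening is a bound on the error in terms of the loss. Such bounds are known for backward SDEs with Lipschitz drivers (Bender and Steiner, 2013; Han and Long, 2020), but the driver here is quadratic. One might still expect a bound, since the parameterization of Du et al. enforces the boundary conditions and keeps the value function uniformly bounded.

**Our approach.** We attach to each sampler a *gain* $\theta$, which measures the learned feedback relative to the noise. We then build a thin boundary layer that leads from wrong boundary values to the correct ones at almost no cost in loss. Such a layer exists along $\partial B$ if $\theta>1$ somewhere, and along $\partial A$ if $\theta<1$ somewhere. Matching estimates show that the loss has no other wrong limits.

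**Contributions.** In the setting of Section 2, we prove:

- *A classification* of the zero-loss limits for every gain (Theorem 2). In particular, no fixed sampler admits an error bound, uniform over candidates, that vanishes with the loss.
- *An error bound at the critical gain.* If $\theta\equiv1$, the loss bounds the squared $L^2$ error (Theorem 5). No other gain has this property.
- *A sharp rate.* For every other gain, the least loss of a $\Lambda$-Lipschitz candidate with a fixed small error is of order $1/\log\Lambda$ (Theorem 7).

**Outline.** Section 2 defines the loss and the samplers. Sections 3 and 4 state the results. Appendix A contains the proofs, and Appendix B discusses related work.

## 2 Value Matching and its samplers

### 2.1 The loss

Fix $\xi\in(0,\frac12)$ and a horizon $T\in(0,\infty)$. A *candidate* is a function $\hat q\in C^\infty(\overline\Omega;[0,1])$ that equals $q$ on $\partial\Omega$. We write
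$$
\psi=\xi+(1-2\xi)\hat q,\qquad u=\log\psi,\qquad q_\xi=\xi+(1-2\xi)q,\qquad u_*=\log q_\xi .
$$
The learned value function is $\phi=-u$, and the learned control adds $2\nabla u$ to the drift.

**Definition 1 (Sampler and gain).** A sampler consists of a noise level $\kappa>0$, a smooth vector field $v_0$ on $\overline\Omega$, and a smooth *gain* $\theta:[\xi,1-\xi]\to\mathbb R$. Given a candidate, it runs
$$
\mathrm dX_t=\kappa\big(v_0+\theta(\psi)\nabla u\big)(X_t)\,\mathrm dt+\sqrt{2\kappa}\,\mathrm dW_t,\qquad X_0\sim\mu_0. \tag{1}
$$
The density $\mu_0$ may depend on the candidate, but lies between two fixed positive constants.

For candidates with exact boundary values, the VM loss of Du et al. is $\ell(\hat q)=\frac12\mathbb E[F^2]$, where
$$
F=\int_0^{\tau\wedge T}\nabla\phi\cdot\big(\kappa^{-1}\mathrm dX_t-(b-\nabla\phi)\,\mathrm dt\big)+\kappa^{-1}\big(\phi(X_0)-\phi(X_{\tau\wedge T})\big).
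$$
By Itô's formula,
$$
F=\int_0^{\tau\wedge T}R[u](X_t)\,\mathrm dt,\qquad R[u]=Lu+|\nabla u|^2=\frac{L\psi}{\psi}. \tag{2}
$$
In particular $\ell(q)=0$. We call $h$ a *zero-loss limit* if there are candidates with $\hat q_n\to h$ in $L^2(\Omega)$ and $\ell(\hat q_n)\to0$.

### 2.2 Examples

**Fixed and on-policy samplers.** A smooth drift that does not depend on the candidate has $\theta\equiv0$. The on-policy drift $b+2\nabla u$, with $\kappa=1$, has $\theta\equiv2$.

**Current-preserving samplers.** When $b$ is a gradient, Du et al. steer toward $B$ with the drift
$$
\kappa b+(1+\kappa)\nabla\log\psi-(1-\kappa)\nabla\log(1-\psi).
$$
They steer toward $A$ by exchanging $\psi$ and $1-\psi$. Both samplers have $v_0=b$, and their gains are
$$
\theta_B(\psi)=1+\frac{1-\kappa\psi}{\kappa(1-\psi)},\qquad \theta_A(\psi)=1-\frac{1+\kappa\psi}{\kappa(1-\psi)}. \tag{3}
$$

**Half control.** The drift $b+\nabla u$, with $\kappa=1$, applies half of the learned control. It has $\theta\equiv1$.

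## 3 Zero-loss limits via boundary layers

**Theorem 2 (Classification).** *Fix a sampler. A function $h:\Omega\to[0,1]$ is a zero-loss limit if and only if, after modification on a null set, it is harmonic and satisfies both of the following:*

1. *If $\theta\le1$ everywhere, then $h\ge q$.*
2. *If $\theta\ge1$ everywhere, then $h\le q$.*

*In particular, $q$ is the only zero-loss limit if and only if $\theta\equiv1$.*

The proof is in Appendix A.4. Substituting the gains of Section 2.2 gives the following.

**Corollary 3.** *The zero-loss limits are exactly these harmonic functions $h:\Omega\to[0,1]$:*

| Sampler | Limits | Example |
|---|---|---|
| Any fixed drift, any $\kappa$ | all $h\ge q$ | $h\equiv1$ |
| On-policy | all $h\le q$ | $h\equiv0$ |
| $\theta_B$ with $\kappa\le1/(1-\xi)$ | all $h\le q$ | $h\equiv0$ |
| $\theta_B$ with $1/(1-\xi)<\kappa<1/\xi$ | all $h$ | $h=1-q$ |
| $\theta_B$ with $\kappa\ge1/\xi$ | all $h\ge q$ | $h\equiv1$ |
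| Half control | only $q$ | $h=q$ |

For the default value $\xi=e^{-7}$ of Du et al., the fourth row covers $1.001\le\kappa\le1096$. In that range, a minimizing sequence can exchange reactant and product.

The wrong limits come from the next construction. Let $y(x)=\operatorname{dist}(x,\partial\Omega)$, and set $\sigma=1$ on $\partial B$ and $\sigma=-1$ on $\partial A$. Fix a Morse function $m$ on $\partial\Omega$. It has finitely many critical points.

**Proposition 4 (Boundary layers).** *Let $r_0\ge0$ be smooth on $\partial\Omega$, vanish near the critical points of $m$, and satisfy $r_0^2\le\log\frac{1-\xi}{\xi}$. Let $\psi_0$ be harmonic with boundary values $q_\xi e^{-\sigma r_0^2}$. Assume that $\theta>1$ somewhere if $r_0\not\equiv0$ on $\partial B$, and that $\theta<1$ somewhere if $r_0\not\equiv0$ on $\partial A$. Then there is a constant $C$ such that, for all large $M$, some candidate satisfies*
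$$
\psi=\psi_0\ \text{ on }\{y\ge e^{-M}\},\qquad \|\nabla\hat q\|_\infty\le e^{CM},\qquad \ell(\hat q)\le C/M .
$$
*One candidate serves any finite set of samplers whose gains meet these conditions at common values of $\psi$.*

The proof is in Appendix A.3, and we describe its idea here. If $e^V$ is harmonic and $\nabla V=\nabla u$, then $V(X_t)$ has drift $\kappa(\theta-1)|\nabla V|^2$, up to lower-order terms. A harmonic oscillation near the boundary therefore acts as a biased bet that costs no residual. Repeated bets at finer scales bring $V$ close to the required boundary value on most trajectories.

The range of $V$ grows with the number of bets. After each bet we therefore return $u$ to a constant, so that the candidate stays in $[0,1]$. A return spread over $M$ logarithmic scales costs only $O(1/M)$.

## 4 Error bounds from the loss

### 4.1 The critical gain

**Theorem 5 (Error bounds).** *For each sampler there is a constant $C$ such that every candidate satisfies*
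$$
\|(\hat q-q)_+\|_{L^2}^2\le C\ell(\hat q)\quad\text{if }\theta\ge1,\qquad\qquad
\|(\hat q-q)_-\|_{L^2}^2\le C\ell(\hat q)\quad\text{if }\theta\le1 .
$$
*In particular, $\|\hat q-q\|_{L^2}^2\le C\ell(\hat q)$ if $\theta\equiv1$.*

The constant depends on $\Omega,b,\xi,T$ and the sampler, but on no derivative of the candidate. The proof is in Appendix A.2.

The two halves of the theorem can be supplied by different samplers. This matters because Du et al. steer toward both targets in their experiments.

**Corollary 6 (Two targets).** *Let $\bar\ell$ be the average of the losses for the two gains in (3), both computed with the residual (2).*

1. *If $\kappa\le1/(1-\xi)$, then $\|\hat q-q\|_{L^2}^2\le C\bar\ell(\hat q)$.*
2. *If $\kappa>1/(1-\xi)$, the zero-loss limits of $\bar\ell$ are exactly the harmonic functions with $q\le h\le1$.*

### 4.2 The sharp rate for other gains

Define the least loss of a wrong Lipschitz candidate by
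$$
\ell_\varepsilon(\Lambda)=\inf\big\{\ell(\hat q):\ \|\hat q-q\|_{L^2}\ge\varepsilon,\ \|\nabla\hat q\|_\infty\le\Lambda\big\}.
$$

**Theorem 7 (Sharp rate).** *Fix a sampler with $\theta\not\equiv1$. For every sufficiently small $\varepsilon>0$ there are $c,C>0$ such that, for all large $\Lambda$,*
$$
\frac c{\log\Lambda}\le\ell_\varepsilon(\Lambda)\le\frac C{\log\Lambda}.
$$

For $\theta\equiv1$, Theorem 5 instead gives $\ell_\varepsilon(\Lambda)\ge c\varepsilon^2$ for every $\Lambda$. Theorem 7 is proved in Appendix A.5.

## 5 Conclusion

In the setting studied here, first-order optimality of VM can be strengthened to a uniform error bound for exactly one gain. For any other gain, certifying a fixed small error over $\Lambda$-Lipschitz candidates requires a loss of order $1/\log\Lambda$, and that order suffices. Combining samplers from the two sides of the critical gain also restores a uniform bound.

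The wrong candidates have exponentially large gradients, and Theorem 7 shows that they must. We do not claim that training finds them. Our constants are not uniform in $\xi$, the dimension or the temperature. Degenerate noise, unbounded regions and time discretization are not treated.

## Appendix A. Proofs

### A.1 Preliminaries

Constants $c,C>0$ may change from line to line and never depend on the candidate. Rescaling time replaces $T$ by $\kappa T$ and multiplies $\ell$ by a constant, so we take $\kappa=1$. We write $R=R[u]$ and $\theta=\theta(\psi)$. The generator of (1) is
$$
G=\Delta+(v_0+\theta\nabla u)\cdot\nabla=w^{-1}\operatorname{div}(w\nabla\,\cdot\,)+v_0\cdot\nabla,\qquad
w=\exp\int_{\log\xi}^{u}\theta(e^z)\,\mathrm dz .
$$
Uniformly over candidates, $c\le w\le C$ and $|\nabla w|\le C|\nabla\psi|$. The *occupation density* $\pi$ of an initial density $\mu$ is defined by $\int f\pi=\mathbb E_\mu\int_0^\tau f(X_t)\,\mathrm dt$.

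We use two classical results.

- **Gaussian bounds** (Aronson, 1968). If $c\le w\le C$ and $|\beta|\le C$ on $\mathbb R^d$, the transition density of $\operatorname{div}(w\nabla\,\cdot\,)+\beta\cdot\nabla$ satisfies, for $t\le1$,
$$
c_1t^{-d/2}e^{-|x-z|^2/(c_1t)}\le p_t(x,z)\le c_1^{-1}t^{-d/2}e^{-c_1|x-z|^2/t}.
$$
Here $c_1>0$ depends only on $c,C,d$. Periodization gives the same bounds on a torus.
- **Fatou's theorem** (see Widman, 1967). A bounded harmonic function on $\Omega$ has normal limits almost everywhere on $\partial\Omega$. It is the integral of these limits against the Poisson kernel of $L$.

**Lemma 8 (Uniform estimates).** *Let $\beta$ be smooth with $|\beta|\le C$. The diffusion generated by $G+\beta\cdot\nabla$, killed at time $\tau$, has these properties:*

1. *$\mathbb E_x\int_0^\tau\mathbf 1\{y(X_t)\le r\}\,\mathrm dt\le Cr^2$ and $\mathbb P_x(\tau>t)\le Ce^{-ct}$.*
2. *The occupation density of Lebesgue measure is at most $C$. On each compact subset of $\Omega$ it has a uniform positive lower bound.*
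3. *Its semigroup satisfies $\int_\Omega P_tf\le Ce^{-ct}\int_\Omega f$ for all $f\ge0$.*

*Proof.* Extend $w$, $v_0$ and $\beta$ outside $\Omega$ with comparable bounds. Multiplying the generator by $w$ changes time by a bounded factor. For the first two claims we may therefore assume the Gaussian bounds.

If $y(x)\le r\le1$, the complement of $\Omega$ has volume at least $cr^d$ within distance $2r$ of $x$. Hence $\mathbb P_x(\tau\le r^2)\ge c$. Similarly, $\mathbb P_x(\tau\le1)\ge c$ for all $x$. Repeated trials and the strong Markov property give claim 1.

The killed density satisfies $\int p_t^\Omega(x,z)\,\mathrm dx\le C$ for $t\le1$, and $p^\Omega_t(x,z)\le C\,\mathbb P_x(\tau>t-1)$ for $t>1$. This gives the upper bound in claim 2. For $z$ in a compact set, $t$ small and $|x-z|\le\sqrt t$,
$$
p_t^\Omega(x,z)\ge p_t(x,z)-\sup_{s\le t,\ x'\in\partial\Omega}p_s(x',z)\ge ct^{-d/2}.
$$
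Integrating in $x$ and $t$ gives the lower bound.

For claim 3, apply claim 2 in a slightly larger smooth domain $\widetilde\Omega\supset\overline\Omega$. Let $\widetilde P_t$ be its semigroup and $\tilde\pi$ its occupation density. Then
$$
g(t):=\int\tilde\pi\,\widetilde P_tf=\int_t^\infty\!\!\int_{\widetilde\Omega}\widetilde P_sf\,\mathrm dx\,\mathrm ds
$$
satisfies $g'\le-cg$, because $\tilde\pi\le C$. Since $\tilde\pi\ge c$ on $\Omega$, we get $\int_\Omega P_tf\le Cg(t)\le Ce^{-ct}\int f$. ∎

Let $H(x)=\mathbb E_x\int_0^\tau R(X_t)\,\mathrm dt$. It is smooth, vanishes on $\partial\Omega$ and solves $GH=-R$.

**Lemma 9 (Energy bound).** *If $\pi$ is the occupation density of $\mu$, then $\int|\nabla H|^2\pi\le C\|\mu\|_\infty\,\ell(\hat q)$.*

*Proof.* Let $g(x)=\mathbb E_xF^2$. Since $\mu_0\ge c$, we have $\int g\le C\ell$. Split $[0,\tau]$ into windows of length $T$. Minkowski's inequality and Lemma 8(3) give
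$$
\Big(\mathbb E_\mu\Big(\int_0^\tau R\,\mathrm dt\Big)^2\Big)^{1/2}\le\sum_{j\ge0}\Big(\int\mu\,P_{jT}g\Big)^{1/2}\le C(\|\mu\|_\infty\ell)^{1/2}.
$$
By Itô's formula, $\int_0^\tau R\,\mathrm dt=H(X_0)+\sqrt2\int_0^\tau\nabla H\cdot\mathrm dW$. Its second moment is $\int H^2\mu+2\int|\nabla H|^2\pi$. ∎

**Lemma 10 (Compactness).** *If $\ell(\hat q_n)\to0$, then a subsequence of $\hat q_n$ converges in $L^2(\Omega)$ to a harmonic function.*

*Proof.* Assume $\ell\le1$ and fix $\chi\in C_c^\infty(\Omega)$, on which constants may now depend. Lemmas 8(2) and 9 give $\int_{\operatorname{supp}\chi}|\nabla H|^2\le C\ell$. For compactly supported $\zeta$,
$$
\int\zeta R=\int w\nabla H\cdot\nabla(\zeta/w)-\int\zeta\,v_0\cdot\nabla H .
$$
Take $\zeta=\chi^2\psi^2$. The left side is $\int\chi^2\psi L\psi=-\|\chi\nabla\psi\|_2^2+O(\|\chi\nabla\psi\|_2)$, and the right side is $O(1+\|\chi\nabla\psi\|_2)$. Thus $\psi$ is bounded in $H^1_{\rm loc}$. Together with $0\le\psi\le1$, this gives compactness in $L^2(\Omega)$.

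Taking $\zeta=\chi\psi$ now gives $|\int\chi L\psi|\le C\sqrt\ell$. Every limit therefore solves $Lh=0$ in distributions, and is smooth by elliptic regularity. ∎

We also use Kac's inequality. If $S=\int_0^{\tau\wedge T}f(X_t)\,\mathrm dt$ with $f\ge0$, the Markov property gives
$$
\mathbb ES^2\le2\,\mathbb ES\,\sup_x\mathbb E_xS. \tag{4}
$$

**Lemma 11 (Time spent at each scale).** *Suppose that $y$ is smooth and $|Gy|\le1/(2y)$ on $\{y\le y_0\}$. Let $g\ge0$ vanish outside $(0,y_0]$, and put*
$$
S=\int_0^{\tau\wedge T}\frac{g(y(X_t))}{y(X_t)^2}\,\mathrm dt,\qquad\|g\|=\int g(z)\,\frac{\mathrm dz}z .
$$
*Then $\mathbb E_xS\le2\|g\|$ and $\mathbb E_xS^2\le8\|g\|^2$ for all $x$.*

*Proof.* First let $g$ be continuous with compact support in $(0,y_0)$. Define $\Gamma$ by $\Gamma(0)=0$ and
$$
\Gamma'(y)=y^{-1/2}\int_y^\infty g(z)z^{-3/2}\,\mathrm dz .
$$
Then $0\le\Gamma\le2\|g\|$ and $G\Gamma(y)\le\Gamma''+\Gamma'/(2y)=-g/y^2$. Itô's formula, stopped at small positive values of $y$, gives the first bound. This is an inequality between measures on $(0,y_0)$, so it extends to Borel $g$. The second bound follows from (4). ∎

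### A.2 Proof of Theorem 5: The critical gain

**Step 1: Subtracting the exact equation.** Put $\delta=u-u_*$, which vanishes on $\partial\Omega$. Since $R[u_*]=0$,
$$
R=\Delta\delta+(b+2\nabla u_*+\nabla\delta)\cdot\nabla\delta=G\delta+\beta\cdot\nabla\delta-(\theta-1)|\nabla\delta|^2, \tag{5}
$$
where $\beta=b-v_0+(2-\theta)\nabla u_*$. This field is bounded uniformly over candidates. Let primes refer to the diffusion generated by $G+\beta\cdot\nabla$. Dynkin's formula gives
$$
\delta(x)+\mathbb E'_x\int_0^\tau(\theta-1)|\nabla\delta|^2\,\mathrm dt=-H'(x),\qquad H'(x):=\mathbb E'_x\int_0^\tau R\,\mathrm dt. \tag{6}
$$

**Step 2: Bounding the mean residual.** Let $f(x)=\mathbb E'_xF$. The Girsanov density on $[0,\tau\wedge T]$ has second moment at most $e^{CT}$. Thus $f(x)^2\le C\,\mathbb E_xF^2$, and $\|f\|_2^2\le C\ell$.

The Markov property gives $H'=\sum_{j\ge0}P'_{jT}f$. By Lemma 8(3),
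$$
\|P_t'f\|_2^2\le\int P_t'(f^2)\le Ce^{-ct}\|f\|_2^2 .
$$
Hence $\|H'\|_2^2\le C\ell$.

**Step 3: Using the sign.** By (6), $\delta\le|H'|$ if $\theta\ge1$, and $\delta\ge-|H'|$ if $\theta\le1$. Finally, $(\hat q-q)_\pm\le\delta_\pm/(1-2\xi)$. ∎

### A.3 Proof of Proposition 4: The boundary layer

Constants may now depend on $r_0$ and $m$, but not on $M$. Functions on $\partial\Omega$ are extended to a collar by making them constant along normals. Put $u_0=\log\psi_0$ and $\Omega_M=\{y\le e^{-M}\}$. The maximum principle gives $\xi\le\psi_0\le1-\xi$.

**Step 1: Choosing levels and scales.** Choose $\lambda\in(\log\xi,\log(1-\xi))$, constant on each of $\partial A$ and $\partial B$. Choose also $\alpha\in(0,\frac12]$ and $a\in(0,\frac18]$. By hypothesis, this can be done so that $a\|\theta\|_\infty\le\frac14$ and
$$
|z-\lambda|\le2a\quad\Longrightarrow\quad e^z\in[\xi,1-\xi]\ \text{ and }\ \sigma\big(\theta(e^z)-1\big)\ge2\alpha. \tag{7}
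$$
On a boundary piece where $r_0\equiv0$, the last inequality is not required. For finitely many samplers we make one choice that works for all. Set
$$
\gamma=\alpha^2a^2/14,\qquad K=\lceil\gamma^{-1}\log M\rceil .
$$

Call $n=\log(1/y)$ the *depth*. Starting at depth $M$, lay out consecutive intervals $J_0,I_1,J_1,\dots,I_K,J_K,J_{K+1}$ with lengths
$$
|J_0|=|J_{K+1}|=M,\qquad|I_k|=2\sqrt M,\qquad|J_k|=Me^{-\gamma k/6}\quad(1\le k\le K).
$$
They end at depth at most $CM$, and every $|J_k|$ is at least $cM^{5/6}$. We identify each interval with the corresponding layer of $\Omega_M$. Let $\log N_k$ be the midpoint of $I_k$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
$$
\chi_k=\chi\Big(\frac{n-\min J_k}{|J_k|}\Big),\qquad\zeta_k=\chi(n-\min I_k).
$$

**Step 2: Defining the candidate.** Let $\rho>0$ be smooth on $\partial\Omega$ and equal to $|\nabla m|$ on $\operatorname{supp}r_0$. For $1\le k\le K$, put
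$$
c_k=\zeta_k\,e^{-N_k\rho y}\cos(N_km),\qquad\omega_k=\zeta_k\,e^{-2N_k\rho y}.
$$
Starting from $Y_0=\sigma r_0^2$, define
$$
z_k=\log(1+a\,c_k\tanh Y_{k-1}),\qquad Y_k=Y_{k-1}-z_k .
$$
Then
$$
|z_k|\le2a\min(1,|Y_{k-1}|),\qquad\tfrac34|Y_{k-1}|\le\sigma Y_k\le\tfrac54|Y_{k-1}|. \tag{8}
$$
The candidate is given by
$$
u=\begin{cases}
u_0&\text{outside }\Omega_M,\\
(1-\chi_0)u_0+\chi_0\lambda&\text{on }J_0,\\
\lambda+(1-\chi_k)z_k&\text{on }I_k\cup J_k,\quad1\le k\le K,\\
(1-\chi_{K+1})\lambda+\chi_{K+1}\,u_*|_{\partial\Omega}&\text{on }J_{K+1}\text{ and at greater depth.}
\end{cases}
$$
It is smooth and has the correct boundary values. By (7) and (8), $e^u\in[\xi,1-\xi]$. We compare it with
$$
V=u_0+\sum_{k=1}^Kz_k,\qquad\eta=u-V .
$$
The function $\eta$ vanishes outside $\Omega_M$, equals $Y_K$ on $\partial\Omega$, and satisfies $|\eta|\le CK$.

**Step 3: Separating the scales.** Call a function on $\Omega_M$ *negligible* if it is bounded in absolute value by $Ce^{-c\sqrt M}y^{1/M}$. We write $\approx$ and $\lessapprox$ for equality and inequality up to negligible terms. Multiplication by $M^C$ preserves negligibility, and $\sqrt y$ is negligible. Down to depth $CM$, the factor $y^{1/M}$ is bounded below.

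Let $[f]=y|\nabla f|+y^2|\nabla^2f|$. Both $[c_k]$ and $[\omega_k]$ are bounded, and they vanish at depths less than $\min I_k$. At depths beyond $I_k$ they are $O(N_ky)$, and there
$$
N_ky\le e^{-\sqrt M/2}(N_ky)^{1/M}\le Ce^{-\sqrt M/2}y^{1/M}.
$$
Thus they are negligible outside $I_k$.

On $I_k$, put $Q=(N_k\rho y)^2e^{-2N_k\rho y}\le e^{-2}$. Over $\operatorname{supp}r_0$ we have $|\nabla y|=1$, $\nabla y\cdot\nabla m=0$ and $|\nabla m|=\rho+O(y)$. Differentiating gives
$$
y^2\Delta c_k\approx0,\qquad y^2|\nabla c_k|^2\approx Q,\qquad y^2\Delta\omega_k\approx4Q,\qquad y|\nabla\omega_k|\lessapprox2\sqrt Q. \tag{9}
$$
The cutoff $\zeta_k$ does not affect these relations, since it varies only where $N_ky\ge e^{\sqrt M-1}$. Away from $\operatorname{supp}r_0$, all $z_k$ and $Y_k$ vanish.

Let $r_k=|Y_k|^{1/2}$. The ratio $Y_k/Y_{k-1}$ extends smoothly to $Y_{k-1}=0$ and lies in $[\frac34,\frac54]$. Hence $r_k=r_{k-1}(Y_k/Y_{k-1})^{1/2}$ is a fixed smooth function of $(r_{k-1},c_k)$, with bounded first and second derivatives. Also $|Y_k|\le CK$. Define
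$$
U(D)=D^{1/2}e^{\alpha D},\qquad\mathcal U=U(|Y_K|)=r_Ke^{\alpha r_K^2}.
$$
By the chain rule, $\mathcal U$ and all $z_j$ are smooth functions of $(r_0,c_1,\dots,c_K)$. Their derivatives up to order two are at most $C^K\le M^{C}$.

Consequently, for each of these functions $f$, the quantity $[f]$ is negligible outside $\bigcup_kI_k$. On $I_k$, writing $\partial$ for the derivative in the argument $c_k$,
$$
y\nabla f\approx(\partial f)\,y\nabla c_k,\qquad y^2\Delta f\approx(\partial^2f)\,Q. \tag{10}
$$

On $I_k$, the $z_j$ with $j>k$ vanish, and those with $j<k$ do not depend on $c_k$. Since $\partial^2z_k=-(\partial z_k)^2$, we obtain
$$
y^2R[V]\approx0\ \text{ on }\Omega_M,\qquad R[V]=0\ \text{ outside }\Omega_M. \tag{11}
$$
We also obtain the following gradient bounds.

- On $I_k$: $y\nabla\eta\approx0$ and $y|\nabla u|\lessapprox2a\sqrt Q$.
- On the rest of $\Omega_M$: $y\nabla u\approx y\nabla\eta$.
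- On $J_k$ with $1\le k\le K$: $y|\nabla\eta|\lessapprox C|z_k|/|J_k|$.
- On $J_0\cup J_{K+1}$: $y|\nabla\eta|\lessapprox C/M$.
- At depths beyond $J_{K+1}$: $\nabla u=0$ and $y\nabla\eta\approx0$.

For large $M$ these give $y|\nabla u|\le a$ on $\Omega_M$, and hence $\|\nabla\hat q\|_\infty\le e^{CM}$. They also give $|Gy|\le C+1/(4y)\le1/(2y)$ there, so Lemma 11 applies with $y_0=e^{-M}$. In particular, for every initial law,
$$
y^2f\approx0\quad\Longrightarrow\quad\Big\|\int_0^{\tau\wedge T}(|f|\mathbf 1_{\Omega_M})(X_t)\,\mathrm dt\Big\|_{L^2}\le CMe^{-c\sqrt M}. \tag{12}
$$

**Step 4: Showing that the deficit decays.** Let $\omega=\sum_k\omega_k$ and $\Psi=\mathcal Ue^{\gamma\omega}$. We claim that
$$
y^2G\Psi\lessapprox0\quad\text{on }\Omega_M. \tag{13}
$$
Outside the layers $I_k$ this follows from Step 3. It also follows at points of $I_k$ where $Y_{k-1}=0$, since $\mathcal U$ then vanishes for every value of $c_k$.

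At any other point of $I_k$, put $D=|Y_K|=|Y_{k-1}|-\sigma z_k$. By (8) and the concavity of $\tanh$,
$$
\tfrac12a^2\tanh^2D\le(\partial z_k)^2\le4a^2\tanh^2D .
$$
Using (10), $y\nabla u\approx(\partial z_k)\,y\nabla c_k$ and $\partial^2z_k=-(\partial z_k)^2$, we find
$$
y^2G\mathcal U\approx\big(U''(D)-\sigma(\theta-1)U'(D)\big)(\partial z_k)^2Q .
$$
Since $U'>0$, condition (7) bounds the bracket by
$$
U''-2\alpha U'=-\Big(\frac1{4D^2}+\alpha^2\Big)U\le-\alpha^2(1+D^{-2})\,U .
$$
Moreover $(1+D^{-2})\tanh^2D\ge1$, because $\sinh D\ge D$. Therefore
$$
y^2G\mathcal U\lessapprox-\tfrac12\alpha^2a^2\,Q\,\mathcal U .
$$

From $U'/U=\frac1{2D}+\alpha$ we get $y|\nabla\mathcal U|\lessapprox2a\sqrt Q\,\mathcal U$. From (9) we get $y^2G\omega\lessapprox4Q+4a\|\theta\|_\infty Q\le5Q$. The product rule now yields
$$
y^2G\Psi\lessapprox\big(-\tfrac12\alpha^2a^2+8a\gamma+5\gamma+4\gamma^2\big)Q\Psi\le\big(-\tfrac12\alpha^2a^2+7\gamma\big)Q\Psi=0 .
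$$
This proves (13).

At depths less than $\min I_1$, $\Psi$ equals the fixed smooth function $r_0e^{\alpha r_0^2}$. Extend it to $\Omega$ with a fixed cutoff. Since $u=u_0$ outside $\Omega_M$, we have $G\Psi\le C$ there. Also $\mathbb E\Psi(X_0)\le C+M^Ce^{-M}$.

By (12), (13) and Itô's formula, $\mathbb E\Psi(X_S)\le C$ for every stopping time $S\le\tau\wedge T$. Hence $\Psi^*=\sup_{t\le\tau\wedge T}\Psi(X_t)$ satisfies $\mathbb P(\Psi^*>s)\le C/s$, and so
$$
\mathbb E(\Psi^*)^{2/3}\le C. \tag{14}
$$
On $\partial\Omega$ we have $\omega=K$, so $\eta^2=Y_K^2\le C\mathcal U\le C\Psi/M$. Thus
$$
\mathbb E\big[\eta(X_\tau)^2;\ \tau\le T\big]\le C/M. \tag{15}
$$

**Step 5: Bounding the cost of the returns.** Let $\mathcal E=\int_0^{\tau\wedge T}|\nabla\eta(X_t)|^2\,\mathrm dt$. On $J_k$ with $1\le k\le K$, we have $Y_K=Y_k$ and $\omega\ge k-1$. By (8),
$$
z_k^2\le C|Y_k|^{1/6}\le Ce^{-\gamma k/3}\Psi^{1/3}.
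$$
The Cauchy–Schwarz inequality, (14) and Lemma 11 give
$$
\mathbb E\int_0^{\tau\wedge T}\frac{z_k^2\,\mathbf 1_{J_k}}{|J_k|^2y^2}(X_t)\,\mathrm dt\le\frac{Ce^{-\gamma k/3}}{|J_k|}=\frac{Ce^{-\gamma k/6}}M .
$$
The layers $J_0$ and $J_{K+1}$ contribute at most $C/M$, and (12) handles the negligible terms. Summing over $k$ gives $\mathbb E\mathcal E\le C/M$.

Using only $|z_k|\le1$, Lemma 11 also gives $\sup_x\mathbb E_x\mathcal E\le C\sum_k|J_k|^{-1}+o(1)\le C$. By (4),
$$
\mathbb E\mathcal E+\mathbb E\mathcal E^2\le C/M. \tag{16}
$$

**Step 6: Bounding the loss.** Since $u=V+\eta$,
$$
R[u]=R[V]+G\eta+\big(b-v_0+(2-\theta)\nabla u-\nabla\eta\big)\cdot\nabla\eta .
$$
The gradient bounds of Step 3 give $y^2|\nabla\eta|\approx0$ and $y^2|\nabla u||\nabla\eta|\lessapprox y^2|\nabla\eta|^2$. Integrate along the trajectory and use (11) and (12). Up to a term of $L^2$ norm $O(Me^{-c\sqrt M})$,
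$$
F=\eta(X_{\tau\wedge T})-\eta(X_0)-\sqrt2\int_0^{\tau\wedge T}\nabla\eta\cdot\mathrm dW+O(\mathcal E).
$$
By Lemma 8(3) and $\mu_0\le C$, the events $\{X_0\in\Omega_M\}$ and $\{\tau>T,\ X_T\in\Omega_M\}$ have probability at most $Ce^{-M}$. Combining this with $|\eta|\le CK$, (15), (16) and Itô's isometry gives $\mathbb EF^2\le C/M$. ∎

### A.4 Proofs of Theorem 2 and Corollary 6

**Necessity.** A zero-loss limit is harmonic by Lemma 10. It satisfies the two order conditions by Theorem 5.

**Sufficiency.** Let $h$ satisfy the conditions, and let $f$ be the boundary trace of $h_\xi=\xi+(1-2\xi)h$. Since $\xi\le f\le1-\xi$, we can write $f=q_\xi e^{-\sigma r^2}$ with $r\ge0$ and $r^2\le\log\frac{1-\xi}\xi$. If $\theta\le1$, then $h\ge q$ forces $r=0$ on $\partial B$. If $\theta\ge1$, then $h\le q$ forces $r=0$ on $\partial A$.

Because $d\ge2$, the critical set of $m$ has surface measure zero. So $r$ is an almost everywhere limit of functions $r_0$ that satisfy the hypotheses of Proposition 4. By the Poisson representation and bounded convergence, the corresponding $\psi_0$ converge to $h_\xi$ in $L^2$. Taking $M$ large for each $r_0$ gives candidates that converge to $h$ with vanishing loss.

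If $\theta\not\equiv1$, at least one of the constants $0$ and $1$ satisfies the conditions. This gives the last assertion of the theorem. ∎

**Two targets.** By (3), $\theta_A<1$ everywhere. If $\kappa\le1/(1-\xi)$, then $\theta_B\ge1$ everywhere, and we add the two bounds of Theorem 5.

If $\kappa>1/(1-\xi)$, both gains are below $1$ near $\psi=1-\xi$. Proposition 4 then applies to both samplers at once, and the argument above produces every harmonic $h$ with $q\le h\le1$. Lemma 10 and Theorem 5, applied to $\theta_A$, exclude all other limits. ∎

### A.5 Proof of Theorem 7: The sharp rate

For the upper bound, fix one admissible $r_0\not\equiv0$. The candidates of Proposition 4 converge to a function other than $q$. Take $\varepsilon$ smaller than its distance to $q$, and take $M=C^{-1}\log\Lambda$.

For the lower bound, let $\|\nabla\hat q\|_\infty\le\Lambda$ with $\Lambda\ge e$. Fix a nonzero bump function $\varphi\ge0$ supported in $(1,2)$. For small $r$, let $\mu_r$ be the probability density proportional to $\varphi(y/r)$, and let $\pi$ be its occupation density. Constants written $C_r$ may depend on $r$.

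**Step 1: Bounding the exit time.** The function $g(x)=\mathbb E_x\tau$ is bounded, vanishes on $\partial\Omega$ and solves $Gg=-1$. Multiplying by $wg$ and integrating gives $\|\nabla g\|_2\le C$. Integration along normals gives
$$
\int_{y<2r}g\le Cr\int_{y<2r}|\nabla g|\le Cr^{3/2}.
$$
Since $\mu_r\le C/r$,
$$
\int\pi=\int g\,\mu_r\le C\sqrt r. \tag{17}
$$

**Step 2: Bounding the roughness of the occupation density.** The function $f=\pi/w$ solves $\operatorname{div}(w\nabla f-wfv_0)=-\mu_r$ with zero boundary values. It is smooth and positive in $\Omega$. By Hopf's lemma it is comparable to $y$. The comparison constants depend on the candidate, and we use them only to justify integration by parts.

By Lemma 8, $f\le f_0$ for some $f_0\in[1,C_r]$, and $\int_{y\le s}f\le Cs^2$ for all $s$. Put
$$
\nu=y^{1/\log\Lambda},\qquad Z=\log(ef_0/f)\ge1,\qquad
\mathcal I=\int\nu^2w\frac{|\nabla f|^2}f,\qquad\mathcal J=\int fZ^2|\nabla\nu|^2 .
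$$
Testing the equation with $\nu^2Z\ge0$ gives
$$
\mathcal I\le2\int w\nu Z\,\nabla f\cdot\nabla\nu+\int w\nu^2v_0\cdot\nabla f-2\int wf\nu Z\,v_0\cdot\nabla\nu
\le C\big(\sqrt{\mathcal I\mathcal J}+\sqrt{\mathcal I}+\sqrt{\mathcal J}\big).
$$
Thus $\mathcal I\le C(1+\mathcal J)$.

For $j\ge1$, distinguishing the cases $f\ge e^{-2j}$ and $f<e^{-2j}$ shows that $fZ^2\le C_rj^2(f+e^{-2j})$. The integral of $fZ^2$ over $\{e^{-j-1}<y\le e^{-j}\}$ is therefore at most $C_rj^2e^{-2j}$. Since $|\nabla\nu|=\nu/(y\log\Lambda)$,
$$
\mathcal I\le C_r+\frac{C_r}{\log^2\Lambda}\sum_{j\ge1}j^2e^{-2j/\log\Lambda}\le C_r\log\Lambda. \tag{18}
$$

**Step 3: Controlling the error near the boundary.** Let $p=\|\theta-1\|_\infty+2$ and $k(\delta)=\cosh(p\delta)-1$, and put $\zeta=k'(\delta)$. Since $\delta$ is uniformly bounded, (5) gives
$$
Gk(\delta)=\zeta R+\big(k''+(\theta-1)k'\big)|\nabla\delta|^2-\zeta\,\beta\cdot\nabla\delta\ \ge\ \zeta R+|\nabla\delta|^2-C .
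$$
Dynkin's formula gives $\int Gk(\delta)\,\pi=-\int k(\delta)\mu_r$. Together with (17), this yields
$$
\int k(\delta)\mu_r+\int|\nabla\delta|^2\pi\le C\sqrt r+\Big|\int\zeta R\,\pi\Big|. \tag{19}
$$

Using $R=-GH$ and integrating by parts,
$$
\int\zeta R\,\pi=\int\nabla H\cdot\big(\pi\nabla\zeta+\zeta w\nabla f-\zeta\pi v_0\big).
$$
Here $|\nabla\zeta|\le C|\nabla\delta|$. The boundary condition and the Lipschitz bound give $|\zeta|\le C\min(1,\Lambda y)\le C\nu$. By Lemma 9 and (18),
$$
\Big|\int\zeta R\,\pi\Big|\le C_r\sqrt\ell\,\Big[\Big(\int|\nabla\delta|^2\pi\Big)^{1/2}+\sqrt{\log\Lambda}\Big].
$$
Absorbing the gradient term into the left side of (19), we obtain
$$
\int k(\delta)\,\mu_r\le C\sqrt r+C_r\big(\ell+\sqrt{\ell\log\Lambda}\big). \tag{20}
$$

**Step 4: Concluding.** If the lower bound failed, there would be $\Lambda_n\ge e$ and candidates with
$$
\|\nabla\hat q_n\|_\infty\le\Lambda_n,\qquad\|\hat q_n-q\|_2\ge\varepsilon,\qquad\ell(\hat q_n)\log\Lambda_n\to0 .
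$$
By Lemma 10, a subsequence converges to a harmonic function $h$ with $\|h-q\|_2\ge\varepsilon$. Passing to the limit in (20) at fixed $r$ gives $\int k(\log h_\xi-u_*)\,\mu_r\le C\sqrt r$.

Now let $r\to0$. By Fatou's theorem, $h$ and $q$ have the same boundary trace almost everywhere. Hence $h=q$, a contradiction. ∎

## Appendix B. Related work

**Trajectory losses.** The VM loss, the rescaled parameterization and the samplers (3) are those of Du et al. (2026). At $\kappa=1$, VM is closely related to the BSDE loss of Nüsken and Richter (2023). Zhou and Lu (2025) prove convergence of an on-policy actor-critic flow, which uses different losses. The later Pharos method (He et al., 2026) integrates the linear residual $L\hat q$, and our counterexamples do not concern that loss.

**Small residuals with large errors.** Wang et al. (2022) show that the $L^2$ physics-informed loss can be unstable for high-dimensional Hamilton–Jacobi–Bellman equations. Esteve-Yagüe, Tsai and Osher (2026) separate the question of critical points from that of minimizing sequences, and give counterexamples for least-squares residuals. The obstruction found here is of a different kind. It holds within a uniformly bounded class with exact boundary values, and its direction is set by the sampler.

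**Sources of the techniques.** The recursion in Appendix A.3 is a nonlinear relative of a Riesz product (Zygmund, 1959). Oscillations at successive boundary scales were used by Modica and Mortola (1981) to construct singular elliptic measures. Confining the deficit to a rare event resembles the doubling strategies discussed by Harrison and Kreps (1979). Logarithmic cutoffs are classical. Linearizing a difference of quadratic drivers by a change of measure, which underlies the case $\theta\equiv1$ of (6), is standard for quadratic BSDEs (Hu, Imkeller and Müller, 2005).
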